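\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mes}{mes}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\frenchspacing

\title[Excess time of generalized dry friction]
{Generalized dry friction is time-optimal up to a constant for six generic oscillators, but not for seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of $N$ linear oscillators is to be brought to rest by one bounded control.
For non-resonant frequencies, the dry friction feedback of Ovseevich and Fedorov, completed by a terminal stage of bounded duration, takes time $(1+o(1))\tau$, where $\tau$ is the minimum time.
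We prove that, for almost all frequencies, it takes time $\tau+O(1)$ uniformly over all initial states if and only if $N\le6$.
For $N\ge8$ and any non-resonant frequencies, the worst excess time grows at least as a power of $\tau$.
Still, for every $N$ and almost all frequencies, the excess time is bounded in probability over the initial states of given energy, uniformly in the energy.
\end{abstract}

\maketitle

\section{Introduction}

Dry friction is the simplest substitute for the time-optimal feedback of a linear oscillator.
Ovseevich and Fedorov \cite{OF,FO} extended it to $N$ oscillators driven by one bounded control.
For non-resonant frequencies they proved that the ratio of the damping time to the minimum time tends to $1$ at high energy.
More recent work \cite{DOM} concerns the number of switchings of the optimal control.
We know of no published estimate for the \emph{difference} of the two times when $N\ge2$.

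We show that for almost all frequencies this difference is bounded on the whole phase space if $N\le6$, and unbounded if $N\ge7$.
Thus, for up to six generic oscillators, the unknown optimal synthesis would save only a constant amount of time, however large the energy.
For every $N$ and almost all frequencies, the same is true outside an arbitrarily small fraction of the states of each energy.
The results are collected in Theorem~\ref{final}.

\section{The problem statement}

Consider the system $\ddot\xi_j+\omega_j^2\xi_j=u$, $j=1,\dots,N$, where $|u|\le1$ and $\omega_j>0$.
Throughout, $\omega$ is \emph{non-resonant}: $(k,\omega)\ne0$ for $0\ne k\in\Z^N$.
The state is $x=(\dot\xi_j+i\omega_j\xi_j)\in\mathbb C^N$, and its energy is $|x|^2/2$.
We write $(p,v)=\operatorname{Re}\sum p_j\bar v_j$ and $e^{i\varphi}p=(e^{i\varphi_j}p_j)$.
The vector $v=e^{-i\omega t}x$ satisfies
\[
 \dot v=u\,b(\omega t),\qquad b(\theta)=(e^{-i\theta_1},\dots,e^{-i\theta_N}).
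\]
Here $\theta$ runs over the torus $(\R/2\pi\Z)^N$ with its probability measure.
In integrals over time, functions of $\theta$ are taken at $\theta=\omega t$. For such functions $F'=(\omega,\nabla F)$. Put
\[
 F_p(\theta)=(p,b(\theta))=\sum|p_j|\cos(\theta_j+\arg p_j),\qquad H_I(p)=\int_I|F_p|\,dt.
\]
By convexity of reachable sets, the minimum time $\tau(x)$ is the least $T$ such that
\begin{equation}\label{reach}
 (p,x)\le H_{[0,T]}(p)\quad\text{for all }p.
\end{equation}

The norm $H(p)=\int|F_p|\,d\theta$ is $C^1$ outside zero.
Let $\rho$ be the dual norm, and let $P=\nabla\rho$; it exists by \eqref{lip} below.
Then $H(P(v))=1$ and $v=\rho(v)\nabla H(P(v))$.
The \emph{generalized dry friction} of \cite{OF,FO} is
\begin{equation}\label{friction}
 u=-\sign F_{P(v)}(\omega t),
\end{equation}
where $\sign0$ may be any number in $[-1,1]$.
Both norms are invariant under the rotations $e^{i\varphi}$, so \eqref{friction} is an autonomous feedback in terms of $x$.

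Friction may stop the system away from the equilibrium, so a terminal stage is needed.
Fix $\rho_0$, large in terms of $\omega$, and a constant $T_0$.
For each $x$ take any motion which obeys \eqref{friction} until $\rho\le\rho_0$ and then reaches zero within time $T_0$.
The three-stage control of \cite{OF} is an example.
Let $T(x)$ be the duration of the motion. We study the \emph{excess time}
\[
 E(x)=T(x)-\tau(x).
\]
Constants in $O$, $\ll$, $\asymp$ may depend on $\omega,\rho_0,T_0$, but not on the choice of motions.
A \emph{dyadic} number is a power of $2$.

\section{The method}

The central object is the averaging error
\[
 \Delta_I(p)=\int_I\sign(F_p)\,b\,dt-|I|\nabla H(p).
\]
The following heuristic explains the plan.
An error of size $\Delta$ over a time $R\asymp\rho$ displaces the momentum by $\Delta/R$.
The loss of time is of second order, namely $R(\Delta/R)^2$.
So the question is whether $\Delta$ is smaller than $R^{1/2}$.
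There is always an integer vector $k\neq0$ with $|(k,\omega)|\le1/R$ and $|k|\ll R^{1/(N-1)}$.
For suitable $p$ it is normal to the surface $F_p=0$ at a point where all curvatures vanish.
This gives $\Delta\gg R^{2/3-1/(N-1)}$, and the exponent equals $1/2$ at $N=7$.

Sections~\ref{high} and~\ref{loss} make these steps rigorous.
Section~\ref{six} proves that for $N=6$ the error is below $R^{1/2}$ by a power, \emph{uniformly} in $p$.
The closest results on linear flows concern strictly convex bodies with random parameters \cite{DF} and polytopes \cite{Bor}, and do not cover these surfaces.
The reduction to resonant harmonics is as in \cite{DF}. The role of flat points is familiar from lattice point problems, see \cite{BCGGT}.
From that subject we also borrow Hlawka's smoothing argument \cite{Hl}, which here gives exactly the exponent $1/2$, and the idea of improving it by exponential sums \cite{KN}.

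\section{Motion in the high energy zone}\label{high}

\subsection{Convexity estimates}

\begin{lemma}\label{convex}
There is $\ell_0>0$ such that, if $|I|=\ell_0$ and $H(p)=H(q)=1$, then
\[
 \int_I\bigl(|F_p|+|F_q|-|F_{p+q}|\bigr)\,dt\gg|p-q|^2.
\]
\end{lemma}

\begin{proof}
We first show that for $p\neq0$ the vectors $b(\omega t)$ at the simple zeros $t>0$ of $F_p$ span $p^\perp$.
Let $F_q$ vanish at these zeros.
The orbit is dense, so $F_q$ vanishes on $\{F_p=0,\ F_p'\ne0\}$.
Translate $\theta$ and renumber so that $p_j=z_j\ge0$ and $z_1=\max z_j$.
Parametrize parts of $\{F_p=0\}$ by small $c_j=\cos\theta_j$, $j\ge2$, with one part for each choice of the signs of all $\sin\theta_j$.
On no part is $F_p'$ identically zero.
This is clear if $z_j=0$ for all $j\ge2$. If some such $z_j$ is positive, then
\[
 z_1\omega_1(1-z_j^2c_j^2/z_1^2)^{1/2}\pm z_j\omega_j(1-c_j^2)^{1/2}
\]
is not constant, since $\omega_j\ne\omega_1$.
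Hence $F_q$ vanishes on all parts.
Changing the signs shows that $q$ is real, and varying the $c_j$ shows that $q\in\R p$.

Simple zeros persist under perturbation.
By compactness there is $\ell_0$ such that, for every $p$, the simple zeros in $(0,\ell_0)$ suffice.
By rotation we may take $I=[0,\ell_0]$.
The integrand is $2\min(|F_p|,|F_q|)$ where the signs differ, and zero elsewhere.
Suppose the estimate fails along $p_n\to p$, $q_n\to q$.
Then $F_pF_q\ge0$ on $I$, so $F_q$ vanishes at the simple zeros of $F_p$, and $q=p$.
We may assume that $(q_n-p_n)/|q_n-p_n|\to e$.
Since $(\nabla H(p),e)=0$, we have $e\notin\R p$, so $F_e\ne0$ at a simple zero of $F_p$.
The nearby zeros of $F_{p_n}$ and $F_{q_n}$ are at distance $\asymp|p_n-q_n|$.
The interval between them contributes $\gg|p_n-q_n|^2$, a contradiction.
\end{proof}

Taking $q=-p$ gives
\begin{equation}\label{obs}
 H_I(p)\asymp|I|\,|p|\quad(|I|\ge\ell_0),\qquad\text{whence}\quad\tau\ll1+\rho.
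\end{equation}
Averaging in time gives $H(p+q)\le2-c|p-q|^2$.
So if $p,q$ are subgradients of $\rho$ at $v,w\ne0$, then $(p-q,v)\ge c|p-q|^2\rho(v)$ and $(q-p,w)\ge0$.
Thus $\rho$ is differentiable outside zero, and
\begin{equation}\label{lip}
 |P(v)-P(w)|\ll|v-w|/\rho(v).
\end{equation}
Under \eqref{friction} we have $\dot\rho=-|F_{P(v)}|$.
By \eqref{obs} and \eqref{lip}, if $\rho_0$ is large, then $\rho$ drops by $\gg1$ in each time $\ell_0$ spent in $\{\rho\ge\rho_0\}$.
So, as in \cite{OF}, the time remaining from a state $v$ is $O(1+\rho(v))$.

For $|p|\asymp1$ and $0<\delta\le1/2$ we also have
\begin{equation}\label{sub}
 \mes\{\theta:|F_p|\le\delta\}\ll\delta\log(1/\delta).
\end{equation}
Indeed, if one $|p_j|$ is much larger than the others, then $|\partial F_p/\partial\theta_j|\gg1$ wherever $F_p$ is small.
Otherwise majorize the indicator by a Fej\'er kernel. This bounds the measure by $O(\delta)\int_0^{1/\delta}\prod|J_0(\lambda|p_j|)|\,d\lambda$, and two of the Bessel factors are $O((1+\lambda)^{-1/2})$.

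\begin{lemma}\label{net}
Let $|q|\asymp1$, let $\delta$ be small, and let $e=(e^{i\alpha},0,\dots,0)$.
Suppose that $|\Delta_I|\le D$ at the five points $q$, $q\pm2N\delta e$, $q\pm2N\delta ie$. Then
\[
 \mes\{t\in I:|F_q|\le N\delta\}+\sup_{|q'-q|\le\delta}|\Delta_I(q')|\ll D+|I|\delta\log(1/\delta).
\]
\end{lemma}

\begin{proof}
By \eqref{sub}, $\nabla H$ varies by $O(\delta\log(1/\delta))$ over all the points involved.
For $f=e,ie$ the function $(\sign F_{q+2N\delta f}-\sign F_{q-2N\delta f})F_f$ is nonnegative, and its integral over $I$ obeys the stated bound.
Since $F_e^2+F_{ie}^2=1$, one of the two functions exceeds $1$ wherever $|F_q|\le N\delta$.
Elsewhere $\sign F_{q'}=\sign F_q$.
\end{proof}

\subsection{Comparison with the minimum time}

For a motion from $x$ and a fixed $p$ with $H(p)=1$, define the nondecreasing function
\begin{equation}\label{L}
 \cL(t)=\int_0^t(|F_p|+uF_p)\,ds=H_{[0,t]}(p)-(p,x)+(p,v(t)).
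\end{equation}
By \eqref{reach} and \eqref{obs},
\begin{equation}\label{window}
 |t-\tau(x)|\ll1+\cL(t)+\rho(v(t)).
\end{equation}
Indeed, $H_{[\tau(x),t]}(p)\le\cL(t)+\rho(v(t))$ for $t\ge\tau(x)$, and $\tau(x)\le t+\tau(v(t))$.
We write $P(t)$ for $P(v(t))$.

\begin{theorem}\label{criterion}
There is a constant $C_0\ge1$ with the following property.
Let $0<\eta<1/10$, and let $r_0$ be dyadic and large in terms of $\eta,\omega,\rho_0$.
Suppose that $x\ne0$ and that, for every dyadic $r\ge r_0$,
\begin{equation}\label{good}
 |\Delta_I(q)|\le r^{1/2-2\eta}\quad\text{whenever}\quad|q-P(x)|\le r^{-1/2-\eta}
\end{equation}
and $I\subset[\tau(x)-C_0r,\tau(x)+C_0r]$. Then $E(x)\ll r_0$.
\end{theorem}

\begin{proof}
Take $p=P(x)$, and let $t_r$ be the first time at which $\rho\le r$.
We prove by downward induction on dyadic $r\ge r_0$ that
\[
 |P(t_r)-p|\le r^{-1/2-3\eta/2},\qquad\cL(t_r)\le\sum_{n\ge1}(2^nr)^{-\eta}\le1.
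\]
This is trivial for $r\ge\rho(x)$. Assume it for $r$.
The interval $J=[t_r,t_{r/2}]$ has length $O(r)$.
By \eqref{window} it lies within $C_0r$ of $\tau(x)$, for a suitable $C_0$.

Cut $J$ into $O(\log^2r)$ intervals of length at most $r/\log^2r$.
Consider one of them, starting at $s$, and put $q=P(s)$, $\delta=r^{-1/2-2\eta}\log r$.
Suppose that $|q-p|\le(r/2)^{-1/2-3\eta/2}$.
As long as $|P(t)-q|\le\delta$, we have $u=-\sign F_q$ outside the set $|F_q|\le N\delta$.
By Lemma~\ref{net}, this set has measure $O(r^{1/2-2\eta})$ in our interval. Hence
\[
 v(t)=\bigl(\rho(v(s))-(t-s)\bigr)\nabla H(q)+O(r^{1/2-2\eta}).
\]
The value of $P$ at the main term is $q$.
So \eqref{lip} gives $|P(t)-q|\ll r^{-1/2-2\eta}=o(\delta)$, and by continuity this holds on the whole interval.
Going through the intervals in turn, we accumulate a drift $O(r^{-1/2-2\eta}\log^2r)$.
Therefore
\[
 |P(t)-p|\le\delta':=(r/2)^{-1/2-3\eta/2}\quad\text{on }J,
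\]
which also justifies the supposition on $q$ at each step.

On $J$ the integrand in \eqref{L} vanishes unless $|F_p|\le N\delta'$.
By Lemma~\ref{net}, its integral is $\ll\delta'(r^{1/2-2\eta}+r\delta'\log r)=o(r^{-\eta})$.
This completes the induction.
Finally, $T(x)\le t_{r_0}+O(r_0)\le\tau(x)+O(r_0)$ by \eqref{window}.
\end{proof}

\subsection{Typical initial states}

\begin{theorem}\label{typical}
Let $N$ be arbitrary. For almost every $\omega$ and all $R>0$, $s\ge1$, the states with $E(x)>s$ lie in a subset of the sphere $|x|=R$ of relative measure $O(s^{-1/(80N)})$. The constant does not depend on $R$.
\end{theorem}

\begin{proof}
Put $\gamma=1/(16N)$ and $\eta=\gamma/(20N)$.
If $x$ is uniform on the sphere, then $P(x)=e^{i\varphi}z$, where $\varphi$ is uniform and independent of $z$. The law of $z$ depends on neither $R$ nor $\omega$.
For large dyadic $r$ consider the net of $O(r^{4N\eta})$ points
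\[
 \zeta=z+a,\qquad a\in r^{-1/2-3\eta}(\Z+i\Z)^N,\quad|a|\le2r^{-1/2-\eta}.
\]
Let $g_k(\zeta)$ be the Fourier coefficients of $\sign(F_\zeta)b$, so that $\sum|g_k|^2\le N$.
For $|I|=\ell$, Parseval's identity gives
\[
 \frac1\ell\int|\Delta_I(e^{i\varphi}\zeta)|^2d\varphi\le\sum_{k\ne0}|g_k(\zeta)|^2\min\Bigl\{\ell,\frac4{\ell(k,\omega)^2}\Bigr\}.
\]
Sum the right side over the net and over dyadic $\ell\in[r^{1/4},r^2]$, and average over $z$. Call the result $W_r(\omega)$.
The integral of the minimum over a bounded set of $\omega$ is $O(1/|k|)$.
So the terms of $W_r$ with $|k|>r^\gamma$ have integral $O(r^{-4\gamma/5}\log r)$.
For almost every $\omega$ we have $|(k,\omega)|\gg|k|^{-N}$, and then the other terms sum to $O(r^{\gamma/5-1/8}\log r)$.
By the Borel--Cantelli lemma, $W_r(\omega)\ll r^{-\gamma/2}$ for almost every $\omega$. Fix such an $\omega$.

Fix $n\in\Z$ and the window $[n-2C_0r,n+2C_0r]$.
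By Chebyshev's inequality, outside a set $B_{r,n}$ of probability $\ll r^{6\eta}W_r\ll r^{-\gamma/5}$ we have $|\Delta_I(e^{i\varphi}\zeta)|\le r^{1/2-3\eta}$ for all $\zeta$ in the net and all intervals $I=[j\ell,(j+1)\ell]$ in the window, with $j\in\Z$ and $\ell$ as above.
Any interval in the window is a union of $O(\log r)$ such intervals and two of length $O(r^{1/4})$.
Apply Lemma~\ref{net} with $\alpha=\varphi_1$ and $\delta=Nr^{-1/2-3\eta}$.
It follows that, outside $B_{r,n}$, \eqref{good} holds throughout the window.

The window in Theorem~\ref{criterion} depends on $x$.
To handle this, put $x_t=e^{i\omega t}x$ and $\sigma(t)=t+\tau(x_t)$.
Then $(p,x)\le H_{[t,\sigma(t)]}(p)$ for all $p$.
By \eqref{obs} there is a constant $t_0$ such that, for $t\ge t_0$, the right side is at most $H_{[0,\sigma(t)-1]}(p)$. Hence $\sigma(t)\ge\sigma(0)+1$.
Applying this to every $x_t$ shows that each set $\{t:\lfloor\sigma(t)\rfloor=n\}$ has diameter at most $t_0$.

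If the hypothesis of Theorem~\ref{criterion} fails for $x_t$ at scale $r$, then $x\in B_{r,\lfloor\sigma(t)\rfloor}$.
Each $x_t$ is uniform on the sphere.
Averaging over $t\in[0,S]$ bounds the probability of failure by $O(r^{-\gamma/5})(S+R+1)/S$.
Let $S\to\infty$, sum over dyadic $r\ge r_0$, and apply Theorem~\ref{criterion} with $r_0\asymp s$.
\end{proof}

\section{Loss of time near a resonance}\label{loss}

For $z\in\R_+^N$ let $h_k(z)$ be the Fourier coefficients of $|F_z|$.

\begin{lemma}\label{flat}
If $0\ne k\in2\Z^N$, then $\max_{H(z)=1}|h_k(z)|\gg|k|^{-(N+5)/3}$.
\end{lemma}

\begin{proof}
We may assume that $k_j\ge0$ and $n=k_1=\max k_j$.
Since $|y|=\frac2\pi\int_0^\infty(1-\cos\lambda y)\lambda^{-2}d\lambda$, we have
\[
 h_k(z)=\pm\frac2\pi\int_0^\infty\prod_jJ_{k_j}(\lambda z_j)\,\frac{d\lambda}{\lambda^2};
\]
compare \cite[Appendix III]{FO}.
Fix $z_j=k_j/n$ for $j\ge2$ and let $z_1=y$ vary.
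Put $\psi(\lambda)=\psi_0((n-\lambda)n^{-1/3})$, where $\psi_0\ge0$ is a fixed smooth bump in $(0,1/2)$.
On the support of $\psi$ we have $J_{k_j}(\lambda z_j)\gg n^{-1/3}$ for $j\ge2$.
This follows from $J_0(0)=1$ and the classical bound $J_m\gg m^{-1/3}$ on $[m-m^{1/3}/2,m]$, see \cite[Ch.~11]{Ol}.

Let $\phi(y)=\int\psi(\lambda)J_n(\lambda y)\lambda\,d\lambda$. By Hankel inversion,
\begin{equation}\label{hankel}
 \Bigl|\int_0^\infty\phi(y)h_k(z)\,y\,dy\Bigr|=\frac2\pi\int\psi(\lambda)\prod_{j\ge2}J_{k_j}(\lambda z_j)\frac{d\lambda}{\lambda^2}\gg n^{1/3-(N+5)/3}.
\end{equation}
The Hankel transform is an isometry of $L^2(\lambda\,d\lambda)$. It turns the operator $\mathcal B=-\partial_\lambda^2-\lambda^{-1}\partial_\lambda+n^2\lambda^{-2}-1$ into multiplication by $y^2-1$.
Direct differentiation gives $\|\psi\|+n^{4/3}\|\mathcal B^2\psi\|\ll n^{2/3}$. By the Cauchy--Schwarz inequality,
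\[
 \int_0^\infty|\phi|(1+y)y\,dy\ll n^{2/3}\Bigl(\int_0^\infty\frac{(1+y)^2y\,dy}{(1+n^{4/3}(y^2-1)^2)^2}\Bigr)^{1/2}\ll n^{1/3}.
\]
Since $h_k$ is homogeneous of degree one and $H(z)\ll1+y$, the lemma follows from \eqref{hankel}.
\end{proof}

\begin{theorem}\label{lower}
If $R$ is large, $0\ne k\in\Z^N$ and $|(k,\omega)|\le1/R$, then
\[
 E_R:=1+\sup_{\tau(x)=R}E(x)\gg\frac R{\log R}\,|k|^{-(2N+4)/3}.
\]
\end{theorem}

\begin{proof}
We may assume that $E_R\le R$ and $|k_1|=\max|k_j|$.
Take $z$ from Lemma~\ref{flat} for the vector $2k$. Put
\[
 p=e^{i\varphi}z,\qquad v^*(t)=\int_t^R\sign(F_p)b\,ds,\qquad x=v^*(0).
\]
The motion $v^*$ has control $u^*=-\sign F_p$, and $\tau(x)=R$ by \eqref{reach}.
Let $v$ be the chosen friction motion from $x$.
By \eqref{L}, $\cL(T(x))=H_{[R,T(x)]}(p)\ll E_R$.

Since $\rho(x)\ge(p,x)\gg R$, there is $c\in(0,1/2)$ such that $\rho(v)\asymp R$ on $[0,2cR]$.
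On a subinterval of length $\ell_0$ let $q$ be the initial value of $P(t)$.
By \eqref{lip} and \eqref{friction}, both $|P(t)-q|$ and $|F_q|+uF_q$ are $O(1/R)$ there. Also
\[
 (|F_p|+uF_p)+(|F_q|+uF_q)\ge|F_p|+|F_q|-|F_{p+q}|.
\]
Summing Lemma~\ref{convex} over such subintervals gives
\begin{equation}\label{Pclose}
 \int_0^{cR}|P(t)-p|^2dt\ll E_R.
\end{equation}
Next, $|u-u^*||F_p|=|F_p|+uF_p$. So for $t\le R$ and $\delta>0$,
\begin{equation}\label{vclose}
 |v(t)-v^*(t)|\ll\mes\{s\in[0,R]:|F_p|\le\delta\}+E_R/\delta.
\end{equation}

Put $Y(t,\varphi)=\partial_{\varphi_1}H_{[t,R]}(p)=\operatorname{Re}(ip_1\bar v_1^*)$.
Rotation invariance gives $\operatorname{Re}(iP_1\bar v_1)=0$, so $|Y|\ll R|P(t)-p|+|v-v^*|$.
Use \eqref{Pclose}, \eqref{vclose} and \eqref{sub} with $\delta^2=E_R/(R\log R)$.
The mean of $|Y|$ over $t\in[0,cR]$ and $\varphi$ is then $\ll(RE_R\log R)^{1/2}$.
On the other hand, for each such $t$ the Fourier coefficient of $Y$ at $2k$ has modulus
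\[
 \Bigl|2k_1h_{2k}(z)\int_t^Re^{2i(k,\omega)s}ds\Bigr|\gg R|k|^{-(N+2)/3}.
\]
Comparing the two bounds proves the theorem.
\end{proof}

\section{Uniform averaging for six oscillators}\label{six}

In this section $N=6$ and $\langle y\rangle=\max(1,|y|)$. We assume that for every $\eps>0$
\begin{equation}\label{dio}
 |(k,\omega)|\gg_\eps|k|^{1-\eps}\prod_j\langle k_j\rangle^{-1},\qquad0\ne k\in\Z^6.
\end{equation}
This holds for almost all $\omega$ by the Borel--Cantelli lemma.
By Schmidt's theorem \cite[Ch.~VI]{Sch}, it also holds for all non-resonant $\omega$ with algebraic entries.

\begin{theorem}\label{disc}
Under \eqref{dio} there is $\eta_0>0$ such that $|\Delta_I(p)|\ll1+|I|^{1/2-\eta_0}$ for all intervals $I$ and all $p\ne0$.
\end{theorem}

We shall often use van der Corput's lemma \cite[Ch.~VIII]{St}.
If $|\Phi^{(l)}|\ge\mu$ on an interval, with $\Phi'$ monotone in the case $l=1$, then $|\int Ae^{i\Phi}|\ll\mu^{-1/l}(\sup|A|+\operatorname{Var}A)$.

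\subsection{The volume near tangencies}

Let $F=\sum z_j\cos\theta_j$, where $1=z_1\ge\dots\ge z_6\ge0$ and $z_2\gg1$. Put
\[
 G=\sum z_j/\cos\theta_j,\qquad S_\delta=\{\theta:\min(|G|,|\cos\theta_1|,\dots,|\cos\theta_6|)\le2\delta\}.
\]

\begin{lemma}\label{vol}
{\rm A)} There is $c=c(\omega)\in(0,1/2)$ such that, for $K\ge1$ and $\alpha,\beta\ge1/K$,
\[
 \mes\{|F|\le\alpha,\ |F'|\le\beta\}\ll\alpha\beta\,(\tilde z_3\tilde z_4)^{c-1/2},\qquad\tilde z_j=\max(z_j,1/K).
\]
{\rm B)} If $z_6>0$ and $0<\alpha,\delta\le1/2$, then
\[
 \mes\{\theta\in S_\delta:|F|,|F'|\le\alpha\}\ll z_6^{-3}\delta^{1/2}\alpha^2\log(1/\alpha).
\]
\end{lemma}

\begin{proof}
A) Fej\'er majorants bound the measure by a constant times
\[
 \alpha\beta\int_0^{2K}\!\!\int_0^{2\pi}(1-\alpha r|\cos\gamma|)_+(1-\beta r|\sin\gamma|)_+\prod_jJ_0(rz_jf_j(\gamma))\,d\gamma\,r\,dr,
\]
where $f_j=(\cos^2\gamma+\omega_j^2\sin^2\gamma)^{1/2}$.
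Write $J_0(y)=\operatorname{Re}(A(y)e^{iy})$ with $A=(J_0+iJ_1)e^{-iy}$. Then $|A|+|yA'|\ll(1+y)^{-1/2}$.
The inner integral splits into integrals with phases $r\sum\pm z_jf_j$.

At most one $f_j$ is constant. The others have distinct branch points, so they are linearly independent modulo constants.
By analyticity and compactness there is $n=n(\omega)$ such that, at every point, one of the first $n$ derivatives of $\sum\pm z_jf_j$ has modulus $\gg1$.
So the inner integral is $\ll(1+r)^{-1/n}\prod(1+rz_j)^{-1/2}$.
For $j=3,4$ and $r\le2K$ use $(1+rz_j)^{-1/2}\ll(\tilde z_j(1+r))^{c-1/2}$ with $c=1/(4n)$.
The remaining integral in $r$ converges.

B) For a function $f$ with $|f|\le1$ put
\[
 m_j(\xi_1,\xi_2)=\int f(\theta)\exp\bigl(iz_j(\xi_1\cos\theta-\xi_2\omega_j\sin\theta)\bigr)d\theta.
\]
Then $\int|m_j|^4d\xi_1d\xi_2\ll z_6^{-2}\log(1/\alpha)$ over the square $|\xi_1|,|\xi_2|\le1/\alpha$.
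To see this, insert a compactly supported cutoff which is nonnegative together with its Fourier transform, and expand the fourth power.
The result is largest for $f=1$, when $m_j$ is a value of $J_0$.

For the part where $|\cos\theta_j|\le2\delta$, use Fej\'er majorants in $F,F'$.
The $j$th factor is $O(\delta)$, and H\"older's inequality applies to four of the others.

For the part where $|G|\le2\delta$, use a third majorant.
It adds the operation $\delta\int_{|\xi_3|\le1/\delta}d\xi_3$, and now $f=\exp(iz_j\xi_3/\cos\theta)$.
The full phase $\Phi$ of $m_j$ satisfies $\Phi'+\Phi'''=6z_j\xi_3\sin\theta/\cos^4\theta$.
Apply van der Corput's lemma on $|\sin\theta|\ge|z_j\xi_3|^{-1/4}$, splitting this set into $O(1)$ intervals, and bound the rest trivially. This gives $|m_j|\ll|z_j\xi_3|^{-1/4}$.
Use this for two factors and H\"older's inequality for the other four.
\end{proof}

\subsection{Oscillations of a single scale}

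Let $T$ be large, and let $\chi$ and $a$ range over bounded sets of $C^\infty$ functions supported in $[-1,1]$ and $[1/2,2]$ respectively. Put
\[
 \cD[g]=\int\chi(t/T)\Bigl(g(\omega t)-\int g\,d\theta\Bigr)dt,\qquad g_q=\int a(\lambda)e^{i\lambda F_q}d\lambda.
\]

\begin{lemma}\label{key}
There is $\eta=\eta(\omega)\in(0,1/2)$ with the following property.
Let $\Lambda_1\ge\dots\ge\Lambda_6$ be the numbers $\langle q_j\rangle$ in decreasing order.
If $\Lambda_1\ll\Lambda_2$ and $\Lambda_2\Lambda_3\Lambda_4\ll T^{1+\eta}$, then $|\cD[g_q]|+|\cD[g_qb]|\ll T^{1/2-\eta}$.
\end{lemma}

\begin{proof}
We choose small constants in the order $\eta_1,\eta,\eps$.
The notation $X\lesssim Y$ means $X\ll T^{C\eps}Y$ with $C$ absolute.
A quantity is \emph{negligible} if it is $O(T^{-n})$ for every $n$. We omit such terms.

\smallskip\noindent\emph{Step 1. Resonant harmonics.}
The mean of $e^{i\lambda\cos(\theta_j+\alpha)+in\alpha}$ over $\alpha$ is $i^nJ_n(\lambda)e^{-in\theta_j}$, and $J_0,J_1$ have no zeros in $[1/2,2]$.
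We may therefore average over unit shifts of $q_j$, changing $a$.
With $n=1$ this removes the factor $b$. With $n=0$ it lets us assume that all $|q_j|\ge1/2$.
Renumber the coordinates, and from now on put $\Lambda_j=|q_j|$, $K=\Lambda_1$, $z_j=\Lambda_j/K$.

With $F$ as in Lemma~\ref{vol}, we have $\cD[g_q]=T\sum_{k\ne0}w_kc_k$, where
\begin{gather*}
 w_k=e^{i(k,\arg q)}\int\chi(t)e^{iT(k,\omega)t}dt,\\
 c_k=\iint a(\lambda)e^{i\lambda KF(\theta)-i(k,\theta)}d\theta\,d\lambda=i^{\sum k_j}\int a(\lambda)\prod_jJ_{k_j}(\lambda\Lambda_j)\,d\lambda.
\end{gather*}
We must show that $\sum w_kc_k\ll T^{-1/2-\eta}$. The sum outside
\[
 \cR=\{k\ne0:|(k,\omega)|\le T^{\eps-1},\ |k_j|\le T^\eps\Lambda_j\text{ for all }j\}
\]
is negligible, so assume $\cR\ne\emptyset$.
Put $L^5=\Lambda_2\cdots\Lambda_6/T$ and $D=\prod_1^6\Lambda_j^{-1/2}$.
By \eqref{dio} and the hypothesis,
\begin{equation}\label{par}
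 K\gtrsim T^{1/5},\qquad1\lesssim L^5\ll T^\eta K^2z_5z_6,\qquad D=(KT)^{-1/2}L^{-5/2}.
\end{equation}
Apply \eqref{dio} to differences of integer vectors.
If $k_2,\dots,k_6$ lie in intervals of lengths $X_j\le T^3$, we get
\begin{equation}\label{count}
 \#\{k:|(k,\omega)|\lesssim1/T\}\lesssim1+T^{-1}\prod_{j\ge2}\langle X_j\rangle,
\end{equation}
since the values $(k,\omega)$ are separated by $\gtrsim\prod\langle X_j\rangle^{-1}$.

\smallskip\noindent\emph{Step 2. From sums to integrals.}
For $y=(y_2,\dots,y_6)\in[-2T^\eps,2T^\eps]^5$ define $y_1$ by
\begin{equation}\label{plane}
 \sum_{j=1}^6z_j\omega_jy_j=0.
\end{equation}
Call $k\in\cR$ \emph{attached} to $y$ if $|k_j-\Lambda_jy_j|\le1/2$ for $j\ge2$. Then also $|k_1-\Lambda_1y_1|\ll1$.
Call $M(y)$ a \emph{majorant} if $|c_k|\lesssim M(y)$ for all attached pairs.

Our majorants will be formed by sums and minima from semialgebraic functions and volumes of fibres of globally subanalytic sets. Numbers such as $\Lambda_j$ and $T^\eps$ enter as parameters.
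Such volumes are definable in $\R_{\rm an,exp}$ \cite{CLR}, and this structure is o-minimal \cite{DMM}.
We need only one consequence. The sets $\{M>t\}$, their projections and their sums with segments meet every line in a uniformly bounded number of intervals.
We claim the following form of Davenport's principle \cite{Dav}:
\begin{equation}\label{dav}
 \sum_{k\in\cR}|c_k|\lesssim\sum_{J\subset\{2,\dots,6\}}L^{|J|}\|M\|_J,\qquad\|M\|_J=\int\sup_{(y_j)_{j\notin J}}M\,\prod_{j\in J}dy_j.
\end{equation}

Let $n(y)$ be the number of $k$ attached to $y$.
The left side is $\lesssim TL^5\int Mn\,dy$.
On a cube of side $1/L$, \eqref{count} with $X_j=\Lambda_j/L$ gives
\[
 TL^5\int n\,dy\lesssim\prod\min(1,X_j)\Bigl(1+T^{-1}\prod\langle X_j\rangle\Bigr)\le2.
\]
It remains to sum $\sup M$ over a grid of such cubes.
The cubes meeting $Z=\{M>t\}$ lie in $Z+[-1/L,1/L]^5$.
Adding one coordinate segment increases the volume of a set by $O(1/L)$ times the volume of its projection along that segment.
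By iteration, the number of these cubes is $\ll\sum_JL^{|J|}\mes(\pi_JZ)$, where $\pi_J$ is the projection on the coordinates in $J$.
Integration in $t$ gives \eqref{dav}.

\smallskip\noindent\emph{Step 3. The terms with $|J|\le4$.}
The uniform asymptotics of Bessel functions \cite[Ch.~11]{Ol} give, for integers $n\ge0$ and $X\ge1/4$,
\begin{gather}
 |J_n(X)|\ll(|X^2-n^2|+X^{4/3})^{-1/4},\label{env}\\
 J_n(X)=|X^2-n^2|^{-1/4}\Bigl(\sqrt{2/\pi}\,\mathbf1_{X>n}\cos\vartheta_n(X)+O\bigl(X^2|X^2-n^2|^{-3/2}\bigr)\Bigr),\label{debye}
\end{gather}
where $\vartheta_n'(X)=(X^2-n^2)^{1/2}/X$.
Put $s=\lambda^2$ and $d_j=|s-y_j^2|$. By \eqref{env},
\[
 |c_k|\lesssim D\int_{1/4}^4\prod_j(d_j+K^{-2/3})^{-1/4}ds.
\]
For $|J|\ge3$ let $g_J$ be the least of $1$ and the numbers $|y_i^2-y_j^2|$ with distinct $i,j\in J$.
At each $s$, at most one $j\in J$ has $d_j<g_J/2$.
So H\"older's inequality yields the majorants
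\begin{equation}\label{M1}
 DK^{1/3}\qquad\text{and}\qquad Dg_J^{-1/2}\quad(|J|\ge3).
\end{equation}

For $|J|=4$ we need oscillation.
Let $h$ be the least of $1$ and the diameters of all triples among $|y_1|,\dots,|y_6|$, and write $g=g_J$.
We claim that
\begin{equation}\label{M2}
 D\Lambda_6^{-1/9}g^{-5/6}(h+d_0)^{-1/12},\qquad d_0=\Lambda_6^{-4/9},
\end{equation}
is a majorant.
This follows from \eqref{M1} if $g\le\Lambda_6^{-1/3}$ or $\Lambda_6\le T^{10\eps}$.
Otherwise, replacing $y_j$ by $k_j/\Lambda_j$ changes \eqref{M2} by a bounded factor, and we make this replacement.

The set where $d:=\min_{j\ge1}d_j\le d_0$ contributes $\ll Dg^{-3/4}d_0^{1/4}$.
On the rest, the errors in \eqref{debye} contribute $\lesssim Dg^{-1/2}\Lambda_6^{-1/3}$.
Both are acceptable.
The main terms are integrals over $s>d_0+\max y_j^2$, with phases $\Phi$ such that
\[
 2s\Phi'(s)=\Psi(s)=\sum\pm\Lambda_jd_j^{1/2}.
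\]
Cut the range into $O(\log T)$ intervals on which $d$, and hence every $d_j$, varies by a factor of at most $2$.
On each of them the supremum and the variation of the amplitude are $\ll D\prod d_j^{-1/4}$.

Only two indices lie outside $J$. So there is $i\in J$ with $|y_i^2-y_j^2|\ge g/2$ for all $j\ne i$.
Let $e_l$ be the elementary symmetric functions of the five $d_j$ with $j\ne i$.
We have $\Psi^{(l)}=\gamma_l\sum\pm\Lambda_jd_j^{1/2-l}$ with constants $\gamma_l\ne0$. Therefore
\[
 \sum_{l=0}^5(-1)^le_l\Psi^{(l)}/\gamma_l=\pm\Lambda_id_i^{-9/2}\prod_{j\ne i}(d_i-d_j).
\]
Moreover, $\Psi^{(l)}=2s\Phi^{(l+1)}+2l\Phi^{(l)}$ and $e_l\ll e_{l-1}$.
So at each point $e_l|\Phi^{(l+1)}|\gg\mu:=\Lambda_6g^5d_i^{-9/2}$ for some $0\le l\le5$.
These conditions, and the sign of $\Phi''$, are semialgebraic of bounded complexity. They split the interval into $O(1)$ parts.
By van der Corput's lemma and the trivial bound, the integral is $\ll D\ell\prod d_j^{-1/4}$, where
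\[
 \ell=\min\bigl\{d,\ \max_l(e_l/\mu)^{1/(l+1)}\bigr\}.
\]
Since $e_ld^{5-l}\ll\prod_{j\ne i}d_j$, we have $\ell^6\ll\mu^{-1}\prod_{j\ne i}d_j$.
Using $\ell\le(\ell^6)^{1/9}d^{1/3}$, we get
\[
 \ell\prod d_j^{-1/4}\ll(\Lambda_6g^5)^{-1/9}d^{1/3}\prod_{j\ne i}d_j^{-5/36}.
\]
Two of the five $d_j$ here are at least $g/2$, and they contribute $\ll g^{-5/18}$.
The largest of the other three is $\gg h+d_0$, because $d_j\ge\frac12\bigl|\lambda-|y_j|\bigr|$.
These three, together with $d^{1/3}$, therefore contribute $\ll(h+d_0)^{-1/12}$.
This proves \eqref{M2}.

Next, $h\gg z_6\min(1,|f_1|,\dots,|f_n|)$ for $O(1)$ linear forms $f_m$ in $(y_j)_{j\in J}$, each with a coefficient of modulus at least $1$.
For a triple with two indices in $J$ the forms are $y_i\pm y_j$.
For a triple with only one index $j\in J$, substitute $\pm y_j$ for the other two variables in \eqref{plane} and normalize.
H\"older's inequality with exponents $11/10$ and $11$ now bounds the norm $\|\cdot\|_J$ of \eqref{M2} by $\lesssim D\Lambda_6^{-1/9}z_6^{-1/12}$.

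Let $M_0$ be the minimum of all the majorants \eqref{M1} and \eqref{M2}. By \eqref{par},
\begin{equation}\label{lowterms}
\begin{split}
 T^{1/2}\sum_{|J|\le4}L^{|J|}\|M_0\|_J&\lesssim K^{-1/2}L^{-5/2}\bigl(L^2K^{1/3}+L^3+L^4K^{-1/9}z_6^{-7/36}\bigr)\\
 &\lesssim T^\eta K^{-1/90}\lesssim T^{\eta-1/450}.
\end{split}
\end{equation}

\smallskip\noindent\emph{Step 4. The term with $|J|=5$.}
For a subset $S$ of the torus, let $V_S(y)$ be the measure of the set of $(\theta,\lambda)\in S\times[1/2,2]$ with
\[
 |F(\theta)|\le T^{2\eps}K^{-1/2},\qquad|\lambda\sin\theta_j+y_j|\le T^{2\eps}\Lambda_j^{-1/2}\quad(1\le j\le6).
\]
If $S$ is the whole torus, then $V_S$ is a majorant.
Indeed, use a product partition of unity with cells of sides $\asymp\Lambda_j^{-1/2}$. On a cell, $F$ varies by $O(K^{-1/2})$.
If the first condition fails somewhere on a cell, integration by parts in $\lambda$ makes the cell negligible.
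If, for fixed $\lambda$, one of the other conditions fails somewhere on it, integration by parts in $\theta_j$ does the same.
We bound the rest trivially.

By \eqref{plane}, the conditions imply $|F'|\lesssim K^{-1/2}$.
For fixed $(\theta,\lambda)$ they confine $y$ to a set of measure $\lesssim K^{1/2}D$. Hence
\begin{equation}\label{top}
 T^{1/2}L^5\int V_S\,dy\lesssim L^{5/2}\mes\{\theta\in S:|F|,|F'|\lesssim K^{-1/2}\}.
\end{equation}
By Lemma~\ref{vol}A, this is $\lesssim(\Lambda_2\Lambda_3\Lambda_4/T)^{1/2}z_6^c$.
Apply \eqref{dav} to $\min(M_0,V_S)$ and use \eqref{lowterms}.
If $\eta$ is small in terms of $c\eta_1$, this proves the lemma unless
\begin{equation}\label{critical}
 z_6\ge T^{-\eta_1},\qquad T^{1/3-\eta_1}\le K\ll T^{1/3+\eta_1}.
\end{equation}
The last inequality follows from the first and the hypothesis.

\smallskip\noindent\emph{Step 5. The critical range: small curvature.}
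Assume \eqref{critical} and put $\delta=T^{-8\eta_1}$.
Below, $C$ and $C_1$ are absolute constants, and $\eta_1$ is small in terms of them.
Take $0\le\psi(\theta)\le1$, equal to $0$ on $S_{\delta/2}$ and to $1$ outside $S_\delta$, with derivatives of order $n$ of size $O(\delta^{-3n})$.
Inserting $\psi$ and $1-\psi$ in the integral gives $c_k=c_k'+c_k''$.

The phase of $c_k'$ is $K(\lambda F(\theta)-(\xi,\theta))$, where $\xi=k/K$.
The Hessian determinant of $\lambda F$ in $(\theta,\lambda)$ equals
\[
 \pm\lambda^5(G-F)\prod z_j\cos\theta_j.
\]
Cut the integral smoothly into $O(\delta^{-7C_1})$ pieces of diameter $\delta^{C_1}$, with $C_1$ large.
Pieces on which $|F|\ge\delta/4$ are negligible, by integration in $\lambda$.
On the others the determinant has modulus $\gg\delta^{13}$.
Near such a piece, the map $(\theta,\lambda)\mapsto(\lambda\nabla F,F)$ is invertible on a ball whose radius is a power of $\delta$. The derivatives of its inverse are bounded by powers of $1/\delta$. These powers do not depend on $C_1$.

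By stationary phase in seven variables \cite[\S7.7]{Ho}, a piece is negligible unless $\xi$ lies in a certain ball $U$ of radius $\asymp\delta^{C_1}$. There it equals
\begin{equation}\label{sp}
 K^{-7/2}A(\xi)e^{iKf(\xi)}+O(\delta^{-C}K^{-9/2}),\qquad\|A\|_{C^1}\ll\delta^{-C}.
\end{equation}
Here $\nabla f(\xi)=-\theta(\xi)$, and the critical point is given by $F(\theta)=0$, $\lambda\nabla F(\theta)=\xi$.

In particular $|c_k'|\ll\delta^{-C}K^{-7/2}$.
Since $\delta^{-3}\le\Lambda_6^{1/2}$, integration by parts still restricts the sums to $\cR$, and Step~4 applies to $c_k''$ with $S=S_\delta$.
Thus $\min(M_0+\delta^{-C}K^{-7/2},V_{S_\delta})$ is a majorant for $c_k''$.
By \eqref{dav}, \eqref{lowterms}, \eqref{top} and Lemma~\ref{vol}B,
\[
 T^{1/2}\sum_{k\in\cR}|c_k''|\lesssim T^{\eta-1/450}+\delta^{-C}K^{1/2}T^{-3/10}+T^{\eta/2}z_6^{-3}\delta^{1/2}\ll T^{-2\eta}.
\]

\smallskip\noindent\emph{Step 6. The critical range: cancellation.}
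It remains to sum \eqref{sp} with the weights $w_k$.
After doubling $U$ we may assume that it contains a point $\xi_0\perp\omega$, since otherwise the sum is negligible.

The map $(\theta,\lambda)\mapsto\lambda\nabla F$ has bounded differential.
So every vector $v$ tangent to $\{F=0\}$ is the image under $d\theta(\xi_0)$ of a vector of length $O(|v|)$.
Thus $d^2f(\xi_0)$ has five eigenvalues of modulus $\gg1$. Three of them have the same sign, so its restriction to $\omega^\perp$ has norm $\gg1$.
Since $\theta(\xi)$ is locally constant along rays,
\[
 d^3f(\xi_0)[\xi_0,v,v]=-d^2f(\xi_0)[v,v].
\]
As $|\xi_0|\ll1$, polarization gives a unit vector $e\perp\omega$ with $|d^3f(\xi_0)[e,e,e]|\gg1$.
For $C_1$ large, it follows that
\begin{equation}\label{third}
 1\ll|d^3f(\xi)[e',e',e']|\ll\delta^{-C}\qquad(\xi\in U,\ |e'-e|\le\delta^{C_1}).
\end{equation}

The convex body $\{v:|(v,\omega)|\le T^{-1.05},\ |v|\le T^{0.21}\}$ has volume $\asymp1$.
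By \eqref{dio}, its first minimum with respect to $\Z^6$ is $\gtrsim1$.
By Minkowski's second theorem, its last minimum, and so its covering radius, is $\lesssim1$.
Hence there is $m\in\Z^6$ with
\[
 |(m,\omega)|\lesssim T^{-1.05},\qquad|m-T^{0.215}e|\lesssim T^{0.21}.
\]
Replace $k$ by $k+nm$ in the sum, and average over $1\le n\le n_0=\lceil T^{0.05}\rceil$.
On the interval of $n$ where $(k+nm)/K\in U$, the phase is
\[
 \Phi(n)=Kf((k+nm)/K)+n(m,\arg q).
\]
By \eqref{critical} and \eqref{third}, $T^{-0.022}\le|\Phi'''|\le T^{-0.021}$.

The third derivative test \cite[Theorem 5.11]{Ti} says that, if $\mu\le|\Phi'''|\le\kappa\mu$ with $\mu\le1$, then a sum of $e^{i\Phi(n)}$ over at most $n_0$ consecutive integers is
\[
 \ll\kappa^{1/2}n_0\mu^{1/6}+n_0^{1/2}\mu^{-1/6}.
\]
In our case this is $\ll n_0T^{-0.003}$.
The remaining factors of a term have supremum and variation $\lesssim\delta^{-C}K^{-7/2}$ in $n$.
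Only the $k$ with $|k|\ll K$ and $|(k,\omega)|\lesssim1/T$ matter, and by \eqref{count} there are $\lesssim K^5/T$ of them.
Summation by parts gives
\[
 \sum_{k\ne0}w_kc_k'\lesssim\delta^{-C}K^{3/2}T^{-1.003}\ll T^{-0.502}.
\]
The errors in \eqref{sp} and the term $k=0$ are smaller than this. The lemma follows.
\end{proof}

\subsection{Matching of the scales}

\begin{proof}[Proof of Theorem~\ref{disc}]
Apart from neighbourhoods of length $O(1)$ of its ends, the indicator of $I$ is a sum of bumps $\chi((t-t_0)/T)$, with $O(1)$ bumps for each large dyadic $T\le|I|$.
A shift of time only rotates $p$.
So it suffices to prove $\cD[\sign(F)b]\ll T^{(1-\eta)/2}$, where now $F=F_p$ and $\eta$ comes from Lemma~\ref{key}.
Scale and renumber so that the numbers $z_j=|p_j|$ satisfy $1=z_1\ge\dots\ge z_6$.

If $z_2$ is below a small constant, then $|F|+|F'|\gg1$.
Convolve $\sign(F)b$ along the flow with a fixed smooth bump of integral one. This changes $\cD$ by $O(1)$.
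By the implicit function theorem, the result is smooth on the torus, uniformly in $p$.
Its Fourier series and \eqref{dio} give $\cD=O(1)$.

So let $z_2\gg1$, and define $K$ by $K\langle Kz_3\rangle\langle Kz_4\rangle=T^{1+\eta}$.
Lemma~\ref{key} applies to every $q$ with $|q_j|\asymp K'z_j$ for some $K'\ll K$.
A dyadic partition of Dirichlet's integral gives a smooth $a$ such that
\[
 \sign y=\sum_{n\le0}\int a(\lambda)\sin(2^n\lambda y)\,d\lambda+\Theta(y),
\]
where $\Theta$ is odd, bounded and rapidly decreasing.
Substitute $y=KF$ and multiply by $b$.
The terms with $2^nK\le1/T$ contribute $O(1)$ to $\cD$.
The other terms of the sum contribute $O(T^{1/2-\eta}\log T)$ by Lemma~\ref{key}.

Being odd, $\Theta$ has a rapidly decreasing primitive $\Theta_1$, and
\[
 \Theta(KF)=\frac{\Theta(KF)+F'\cdot(\Theta_1(KF))'}{1+KF'^2}.
\]
Integrate by parts along the flow, both in time and on the torus. This gives
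\begin{equation}\label{tail}
 |\cD[\Theta(KF)b]|\ll\int_{-T}^Tg\,dt+T\int g\,d\theta,\qquad g=\nu(KF)\,\nu(K^{1/2}F'),
\end{equation}
for any function $\nu(y)\asymp(1+y^2)^{-1}$.
Take for $\nu$ the convolution of $(1+y^2)^{-1}$ with a nonnegative Schwartz function whose Fourier transform has compact support.
Then $\hat\nu$ has compact support and is smooth on each closed half-line.
Fourier inversion in polar coordinates gives
\[
 g=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^\infty\hat\nu(\lambda\cos\alpha)\hat\nu(\lambda\sin\alpha)e^{i\lambda F_{q(\alpha)}}\lambda\,d\lambda\,d\alpha,
\]
where $q_j(\alpha)=(K\cos\alpha+i\omega_jK^{1/2}\sin\alpha)p_j$.
Apply Lemma~\ref{key} to the dyadic parts $\lambda\asymp2^{-n}$, which carry weights $O(4^{-n})$.
We obtain $\cD[g]\ll T^{1/2-\eta}$.
Lemma~\ref{vol}A, summed over dyadic sizes of $F$ and $F'$, gives
\[
 \int g\,d\theta\ll K^{-3/2}(\tilde z_3\tilde z_4)^{-1/2}=T^{-(1+\eta)/2}.
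\]
Since $g\ge0$, we may majorize the indicator of $[-T,T]$ by a smooth bump.
So \eqref{tail} is $O(T^{(1-\eta)/2})$, and the theorem holds with $\eta_0=\eta/2$.
\end{proof}

\section{The final result on the excess time}

\begin{theorem}\label{final}
Let $\omega$ be non-resonant. Let $T(x)$ be the damping time under the dry friction \eqref{friction} with a terminal stage as in Section~{\rm2}, and let $\tau(x)$ be the minimum time.
\begin{itemize}
\item[A)] If $N\le6$, then $\sup_x(T(x)-\tau(x))<\infty$ for almost all $\omega$, and also whenever the $\omega_j$ are algebraic.
\item[B)] If $N=7$, then $\sup_x(T(x)-\tau(x))=\infty$ for almost all $\omega$.
\item[C)] If $N\ge8$, then for all large $R$
\[
 \sup_{\tau(x)=R}(T(x)-\tau(x))\gg R^{\frac{N-7}{3(N-1)}}/\log R.
\]
\item[D)] For every $N$ and almost all $\omega$, we have $T(x)\le\tau(x)+s$ outside a fraction $O(s^{-1/(80N)})$ of each energy sphere, uniformly in $s\ge1$ and in the energy.
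\end{itemize}
\end{theorem}

\begin{proof}
A) Extend $\omega$ to a vector of six frequencies satisfying \eqref{dio}.
This is possible for almost all $\omega$ by Fubini's theorem, and for algebraic $\omega$ by adjoining algebraic numbers.
Apply Theorem~\ref{disc} to momenta whose new components vanish.
It gives \eqref{good} with $\eta=\eta_0/3$ for all $x$ and all large $r$.
Now use Theorem~\ref{criterion}.

B) By the Khintchine--Groshev theorem \cite{Sp}, for $N\ge2$ and almost all $\omega$ there are infinitely many $k$ with
\begin{equation}\label{KG}
 |(k,\omega)|\ll|k|^{1-N}(\log|k|\,\log\log|k|)^{-1}.
\end{equation}
For $N=7$ take $R\asymp|k|^6\log|k|\log\log|k|$ in Theorem~\ref{lower}. It gives $E_R\gg\log\log|k|$.

C) By Dirichlet's theorem there is $k\ne0$ with $|(k,\omega)|\le1/R$ and $|k|\ll R^{1/(N-1)}$. Apply Theorem~\ref{lower}.

D) This is Theorem~\ref{typical}.
\end{proof}

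In \cite{OF} both $T$ and $\tau$ are compared with $\rho$.
For $N=4,5,6$, part A cannot be obtained in that way.
In the proof of Theorem~\ref{lower} we have $\rho(x)-\tau(x)\ge H_{[0,R]}(e^{i\varphi}z)-R$.
The right side has mean zero in $\varphi$, and a Fourier coefficient of modulus $\gg R|k|^{-(N+5)/3}$.
So, by \eqref{KG}, $\rho-\tau$ is unbounded for almost all $\omega$ when $N\ge4$.
In these three cases the feedback is optimal up to a constant, although the function $\rho$ from which it is built does not give the minimum time up to a constant.
We do not know whether the exponent in part C is sharp.

\end{document}
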